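# Which Risk Does CV@R-SGD Minimize? An Objective Exists if and only if the Threshold Stepsize Is Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent for Conditional Value-at-Risk (CV@R) learning updates a parameter and a threshold, each with its own stepsize. If the threshold stepsize does not vanish, the threshold keeps fluctuating, and one might expect the algorithm to minimize a smoothed CV@R. We show that this is generally false. Let the threshold stepsizes be i.i.d. with an arbitrary finite-mean law, constants included. Unless the threshold is confined to a lattice, the averaged parameter update is Lipschitz, and it is strongly monotone for strongly convex losses. The algorithm then has a well-defined limit point as the parameter stepsize vanishes. Our main result is that these points are the minimizers of some functional of the loss *if and only if the stepsize law is exponential*. Every other law produces cyclic preferences. For the exponential law, the objective is an explicit convex risk measure, for which we prove noisy linear convergence under a set-restricted Polyak-Łojasiewicz inequality, with no assumption on the density of the loss.

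**Keywords.** Risk-Aware Learning, Conditional Value-at-Risk, Stochastic Gradient Descent, Monotone Operators, Renewal Theory, Polyak-Łojasiewicz Inequality.

## 1 Introduction

A risk-aware learner is specified by a risk measure, which states how average performance is traded against large losses. CV@R is a common choice, largely because it can be written as a minimum over a scalar threshold (Rockafellar and Uryasev, 2000). This representation opens the problem to stochastic approximation (Bardou et al., 2009), and rates of order $1/\sqrt T$ are available for convex losses (Soma and Yoshida, 2020; Levy et al., 2020).

Kalogerias (2020) studied the resulting algorithm, CV@R-SGD, with a constant parameter stepsize $\beta$ and a constant threshold stepsize $\gamma$. That work proves noisy linear convergence under a set-restricted Polyak-Łojasiewicz (PŁ) inequality, a smoothness assumption on the joint objective, and a drift condition along the trajectory. Pun et al. (2023) carried the approach to time-varying distributions. For $\beta\le\gamma$, the error floor of Kalogerias (2020) is proportional to $\gamma^2/\beta$. It therefore says nothing about the regime in which the parameter noise is removed but the threshold keeps moving. This suggests a basic question: *as $\beta\to0$ with the threshold stepsize held fixed, which risk does CV@R-SGD minimize?*

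The closest results concern the threshold alone. At rational confidence levels, Wei et al. (2025) establish its stationary law on a lattice and a Gaussian limit as $\gamma\to0$, and they leave irrational levels as a conjecture. For a deterministic loss, the threshold is a switching random walk, whose stationary law is known (Borovkov, 1980; Vysotsky, 2024). Random stepsizes have been studied in a diffusion approximation by Musso (2020). None of these works identifies the criterion that a fluctuating threshold imposes on the parameter.

We answer the question for every i.i.d. threshold stepsize with finite mean. Outside the lattice case, CV@R-SGD solves a monotone equation on strongly convex problems (Theorem 1). Its solutions are explained by an objective, however irregular, if and only if the stepsize is exponentially distributed (Theorem 2 and Proposition 2). In particular, the constant-stepsize algorithm has no objective, although it coincides with mean-variance learning on losses of small range. With exponential stepsizes we obtain noisy linear convergence in an explicit convex risk measure, with floor $O(\beta)$ for every fixed mean stepsize (Theorem 3). The main tool is an exact renewal identity for the threshold, which also proves the conjecture of Wei et al. (2025).

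## 2 CV@R Stochastic Gradient Descent

Examples $\omega$ follow a law $\mathcal P$, and a parameter $\theta\in\mathbb R^m$ incurs the random loss $Z_\theta\triangleq\ell(\theta,\omega)$. Fix $\alpha\in(0,1)$, and recall that

$$\mathrm{CV@R}^\alpha(Z)\triangleq\min_{t\in\mathbb R}G_Z(t),\qquad G_Z(t)\triangleq t+\frac1\alpha\mathbb E\{(Z-t)_+\}.\tag{1}$$

Given i.i.d. examples $\omega^n$, CV@R-SGD sets $I_{n+1}=\mathbf 1\{\ell(\theta^n,\omega^{n+1})>t^n\}$ and

$$t^{n+1}=t^n-\gamma_{n+1}\Big(1-\frac{I_{n+1}}\alpha\Big),\qquad \theta^{n+1}=\theta^n-\frac\beta\alpha I_{n+1}\nabla\ell(\theta^n,\omega^{n+1}).\tag{2}$$

The stepsizes $\gamma_n$ are i.i.d. and independent of the data. Their law $\nu$ is carried by $(0,\infty)$ and has finite mean $\gamma$. The algorithm of Kalogerias (2020) is the case $\nu=\delta_\gamma$. Put

$$\kappa\triangleq(1-\alpha)/\alpha,\qquad b\triangleq\kappa\gamma,\qquad c\triangleq\gamma+b=\gamma/\alpha.$$

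The threshold moves down by $D\sim\nu$ or up by an independent $U$ distributed as $\kappa D$. We write $D_j,U_j$ for independent copies.

**Assumption 1.** Every $\ell(\cdot,\omega)$ is $L$-smooth. There are a compact convex set $\Delta\ni\theta^0$ and constants $B,C,s_0>0$ such that, for all $\theta\in\Delta$ and all $\omega$,

$$|\ell(\theta,\omega)|\le B,\qquad\|\nabla\ell(\theta,\omega)\|\le C,\qquad\theta-s_0\nabla\ell(\theta,\omega)\in\Delta.$$

Also, $|t^0|\le B$ and $\beta\le\alpha s_0$.

The iterates then stay in $\Delta$. For $L$-smooth, $\mu$-strongly convex losses with $\ell(0,\cdot)$ and $\nabla\ell(0,\cdot)$ bounded, a large ball and $s_0=1/L$ will do. The law of $Z_\theta$ may have atoms.

**Assumption 2.** The supports of $U$ and $D$ generate a dense subgroup of $\mathbb R$.

This holds if $\alpha$ is irrational or if $\nu$ has a continuous part. Both assumptions are in force throughout, except that Proposition 2 treats the failure of Assumption 2.

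## 3 The Threshold at Equilibrium

Freeze the loss at a random variable $Z$, and let $S(t)=\mathbb P(Z>t)$ and $\bar S=1-S$. Let $\eta_+$ and $\eta_-$ be the laws of $U$ and $-D$. A law $\pi$ is stationary for the threshold when

$$\pi=(S\pi)*\eta_++(\bar S\pi)*\eta_-.\tag{3}$$

The renewal measures $\mathsf N_\pm\triangleq\sum_{j\ge0}\eta_\pm^{*j}$ are translation bounded, meaning that they give uniformly bounded mass to unit intervals. We also use the theorem of Choquet and Deny (1960): if a bounded continuous function satisfies $\varphi=\varphi*\eta$ for a probability measure $\eta$, then every point in the support of $\eta$ is a period of $\varphi$.

**Lemma 1 (Renewal Identity).** *Let $S:\mathbb R\to[0,1]$ be any Borel function, and let a probability measure $\pi$ satisfy (3). Then $\int S\,d\pi=\alpha$, and $\pi$ has a density $p$ with*

$$\boxed{(pS)*\mathsf N_-+(p\bar S)*\mathsf N_+=1/c\quad\text{a.e.}}\tag{4}$$

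*In particular, $p\le1/c$.*

*Proof of Lemma 1.* Set $\Lambda=(S\pi)*\mathsf N_-+(\bar S\pi)*\mathsf N_+$ and

$$\Lambda'=\Lambda*(\delta_0-\eta_+)=(S\pi)*\mathsf N_-*(\delta_0-\eta_+)+\bar S\pi.$$

By (3), $\Lambda'*(\delta_0-\eta_-)=0$. Hence $\Lambda'(A)=\mathbb E\{\Lambda'(A+D_1+\dots+D_j)\}$ for every bounded Borel set $A$ and every $j$. Since $\mathsf N_-$ is translation bounded and carried by $(-\infty,0]$, the function $x\mapsto\Lambda'(A+x)$ is bounded and tends to zero as $x\to+\infty$. Thus $\Lambda'=0$, that is, $\Lambda=\Lambda*\eta_+$. Symmetrically, $\Lambda=\Lambda*\eta_-$.

Apply the Choquet-Deny theorem to mollifications of $\Lambda$. By Assumption 2, $\Lambda=\lambda\,dt$ for a constant $\lambda$. The elementary renewal theorem, applied to $\Lambda([0,x])/x$ and $\Lambda([-x,0])/x$, gives

$$\lambda=\frac1b\int\bar S\,d\pi=\frac1\gamma\int S\,d\pi.$$

So $\lambda=1/c$ and $\int S\,d\pi=\alpha$. Finally, $\pi\le\Lambda$ because $\mathsf N_\pm\ge\delta_0$. ∎

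We will use (4) in the following form. Let $\mathbf 1_\pm$ be the indicators of the two open half-lines, and define

$$k(t)\triangleq\begin{cases}\mathbb P(U>t),&t\ge0,\\ \mathbb P(D>-t),&t<0,\end{cases}\qquad r\triangleq(pS)*\mathsf N_--\frac{\mathbf 1_-}c=\frac{\mathbf 1_+}c-(p\bar S)*\mathsf N_+.\tag{5}$$

Convolving the two expressions for $r$ with $\delta_0-\eta_-$ and $\delta_0-\eta_+$, respectively, gives

$$pS=\frac{k\mathbf 1_-}c+r-r*\eta_-,\qquad p\bar S=\frac{k\mathbf 1_+}c-r+r*\eta_+,\qquad p=\frac kc+r*(\eta_+-\eta_-).\tag{6}$$

For $Z=0$ we have $r=0$, and $p=k/c$ is the density found by Borovkov (1980). For bounded $Z$, the function $r$ has compact support. The distribution functions $\Pi$ of $p$ and $\Pi_0$ of $k/c$ then satisfy

$$\Pi=\Pi_0-k*r.\tag{7}$$

We also need tightness. Suppose that $t^0$ and all observed losses lie in $[-B,B]$. Splitting according to the last time at which the threshold was at most $B$ yields

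$$\mathbb P(t^n>B+x)\le\sum_{j\ge0}\mathbb P(U>x+D_1+\dots+D_j),\qquad x\ge0.\tag{8}$$

At $x=0$ the sum is $\mathbb E\{\mathsf N_-((-U,0])\}<\infty$, so it tends to zero as $x\to\infty$. The lower tail obeys the same bound with $U$ and $D$ exchanged.

**Lemma 2 (Uniqueness, Stability, Comparison).**

1. *For every real random variable $Z$ there is at most one stationary law.*
2. *For bounded $Z$ there is exactly one, denoted $\pi_Z$. Run the threshold for $M$ steps on i.i.d. copies of $Z$, each perturbed by at most $\delta$, where the perturbation may depend on the past and on the current example. If $M\to\infty$, $\delta\to0$ and $t^0$ stays bounded, then the average of the laws of $t^0,\dots,t^{M-1}$ converges weakly to $\pi_Z$.*
3. *If $Z\le Z'$ are bounded, the corresponding distribution functions satisfy $\Pi_Z\ge\Pi_{Z'}$.*

*Proof of Lemma 2.* For (1), translate so that $0$ is a median of $Z$. On $(0,\infty)$ we have $\bar S\ge1/2$, so (3) gives $p\ge2^{-j}p*\eta_-^{*j}$ there. On this half-line, $r=(pS)*\mathsf N_-$ therefore vanishes a.e. where $p=0$. It also vanishes where $S=0$, since $S$ is nonincreasing. Arguing symmetrically on $(-\infty,0)$, we find that $r=0$ a.e. on $\{pS\bar S=0\}$.

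By (3), both $|r|*\eta_+$ and $|r|*\eta_-$ then vanish a.e. on $\{p=0\}$. By (6), so does $k$. Hence no two stationary laws are mutually singular. But two distinct stationary laws would produce mutually singular ones, namely the normalized positive and negative parts of their difference.

For (2), choose $n$ uniformly in $\{0,\dots,M-1\}$, and consider the triple formed by $t^n$, the next unperturbed loss, and $I_{n+1}$. These triples are tight by (8). In any weak limit $(t,Z,I)$, the variables $t$ and $Z$ are independent, and

$$\mathbf 1\{Z>t\}\le I\le\mathbf 1\{Z\ge t\}.$$

Telescoping $\mathbb E\{\varphi(t^{n+1})-\varphi(t^n)\}$ for bounded continuous $\varphi$ shows that the law of $t$ satisfies (3) with $\mathbb E\{I\mid t\}$ in place of $S$. By Lemma 1 this law has a density. Ties thus have probability zero, and the law is stationary for $Z$. Part (1) identifies the limit.

For (3), drive both thresholds from the same point by the same examples. In each, let the $j$th upward move use $U_j$ and the $j$th downward move use $D_j$. This preserves the law of each chain. At a fixed time, the position is an increasing function of the number of upward moves. When the two counts agree, an upward move for $Z$ forces one for $Z'$. The thresholds therefore stay ordered, and part (2) finishes the proof. ∎

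The next statement contains Conjecture 1 of Wei et al. (2025), whose quantile level and learning rate are our $1-\alpha$ and $\gamma/\alpha$.

**Corollary 1 (Irrational Levels).** *Let $Z$ be any real random variable, and let $\pi_j$ be stationary for the level $\alpha_j$, possibly rational, and the constant stepsize $\gamma^{(j)}$. Suppose that $\gamma^{(j)}\to\gamma>0$ and that $\alpha_j$ tends to an irrational $\alpha\in(0,1)$. Then $\pi_j$ converges weakly to the unique stationary law for $(\alpha,\delta_\gamma)$, which has a density bounded by $\alpha/\gamma$.*

*Proof of Corollary 1.* The expected one-step increment of $t^2$ is $2t\gamma^{(j)}(S(t)/\alpha_j-1)+O(1)\le K-\epsilon|t|$, with $K,\epsilon>0$ independent of $j$. The Foster-Lyapunov moment bound gives $\int|t|\,d\pi_j\le K/\epsilon$, so the sequence is tight. The argument for Lemma 2(2) shows that every weak limit is stationary. Lemmas 1 and 2(1) give the remaining claims. ∎

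## 4 The Averaged Algorithm

Averaging the parameter update over the stationary threshold gives a weight on examples and a vector field:

$$q(Z)\triangleq\frac1\alpha\Pi_Z(Z),\qquad V(\theta)\triangleq\mathbb E\{q(Z_\theta)\nabla\ell(\theta,\omega)\}.\tag{9}$$

By Lemmas 1 and 2, $0\le q\le1/\alpha$, $\mathbb E\{q(Z)\}=1$, and $q(Z+s)=q(Z)$ for constants $s$.

**Proposition 1 (The Weights Are Monotone).** *For bounded $Z$ and $Z'$,*

$$\mathbb E\{(q(Z)-q(Z'))(Z-Z')\}\ge\frac\gamma2\,\mathbb E\{(q(Z)-q(Z'))^2\}.\tag{10}$$

*Consequently, $V$ is Lipschitz on $\Delta$ with constant $L_V\triangleq L+2C^2/\gamma$. If every $\ell(\cdot,\omega)$ is $\mu$-strongly convex, then $\langle V(\theta)-V(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$.*

*Proof of Proposition 1.* Let $TZ=Z-\gamma q(Z)=Z-c\,\Pi_Z(Z)$. The bound $p\le1/c$ and Lemma 2(3) show that $T$ preserves order. Also, $\mathbb E\{TZ\}=\mathbb E\{Z\}-\gamma$. As in Crandall and Tartar (1980),

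$$\mathbb E\{(TZ-TZ')_+\}\le\mathbb E\{T(Z\vee Z')-TZ'\}=\mathbb E\{(Z-Z')_+\}.$$

Replace $Z'$ by $Z'+s$, integrate over $s>0$, and add the inequality with $Z$ and $Z'$ exchanged. This gives $\mathbb E\{(TZ-TZ')^2\}\le\mathbb E\{(Z-Z')^2\}$, which is (10).

By Cauchy-Schwarz, $q$ is $2/\gamma$-Lipschitz in $L^2$, and the bound $L_V$ follows. For the last claim, multiply

$$\langle\nabla\ell(\theta,\omega),\theta-\theta'\rangle\ge Z_\theta-Z_{\theta'}+\frac\mu2\|\theta-\theta'\|^2$$

by $q(Z_\theta)$, take expectations, add the symmetric inequality, and use (10). ∎

Kalogerias (2020, Section 6) obtains smoothness by injecting a Gaussian fictitious target. Proposition 1 shows that the averaged update is already smoothed by the threshold itself. We next verify that $V$ governs the actual iterates, by a block averaging argument in the style of Kushner and Yin (2003).

**Theorem 1 (The Limit Point of CV@R-SGD).** *Let $\vartheta^0=\theta^0$ and $\vartheta^{n+1}=\vartheta^n-\beta V(\vartheta^n)$. For every $\tau>0$,*

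$$\max_{n\le\tau/\beta}\mathbb E\{\|\theta^n-\vartheta^n\|^2\}\to0\quad\text{as }\beta\to0.$$

*If every $\ell(\cdot,\omega)$ is $\mu$-strongly convex, then $V$ has a unique zero $\theta_\nu$. For all small $\beta$ and all $n$,*

$$\mathbb E\{\|\theta^n-\theta_\nu\|^2\}\le(1-\mu\beta)^n\|\theta^0-\theta_\nu\|^2+\varepsilon(\beta),\tag{11}$$

*where $\varepsilon(\beta)\to0$ as $\beta\to0$. Moreover, the excess CV@R of $\theta_\nu$ is at most $\kappa\,\mathbb E\{D^2\}/(2\gamma)$.*

*Proof of Theorem 1.* Let $M=\lceil\beta^{-1/2}\rceil$. We first show that

$$\frac{\mathbb E\{\theta^0-\theta^M\}}{\beta M}-V(\theta^0)\to0,\tag{12}$$

uniformly over $\theta^0\in\Delta$ and bounded $t^0$. By compactness, it suffices to consider sequences with $\beta\to0$ and $\theta^0\to\theta$. Then $\max_{n\le M}\|\theta^n-\theta\|\le\delta$ for a deterministic $\delta\to0$. By Lemma 2(2), the averaged threshold law $\bar\pi$ tends to the atomless law $\pi_{Z_\theta}$. Replacing $\theta^n$ by $\theta$ in each update direction changes their mean by at most

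$$\frac1\alpha\big[L\delta+C\,(\bar\pi\otimes\mathcal P)(|t-Z_\theta|\le C\delta)\big]\to0.$$

What remains is $\alpha^{-1}\mathbb E\{\bar\pi((-\infty,Z_\theta))\nabla\ell(\theta,\omega)\}$, which tends to $V(\theta)$. This proves (12).

The map $\theta\mapsto\theta-\beta V(\theta)$ is an average of gradient steps, so it preserves $\Delta$. Put $e_n=\mathbb E\{\|\theta^n-\vartheta^n\|^2\}$. Expanding the square over one block, and using the Markov property, (8) and (12), we obtain

$$e_{n+M}\le(1-2\lambda\beta M)e_n+o(\beta M)$$

uniformly in $n$. Here $\lambda=-L_V$ in general, and $\lambda=\mu$ in the strongly convex case. Since $\max_{n<M}e_n\to0$, the first claim follows, and in the strongly convex case $\sup_ne_n\to0$.

In that case a zero of $V$ exists in $\Delta$ by Brouwer's theorem, and it is unique by strong monotonicity. For $\beta\le\mu/L_V^2$, each step multiplies $\|\vartheta^n-\theta_\nu\|^2$ by at most $1-\mu\beta$. This gives (11).

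Finally, assume $\mathbb E\{D^2\}<\infty$. When we take first moments in (6), the terms involving $r$ cancel in the combination $\bar S-\kappa S=1-S/\alpha$. We get $\int t(1-S/\alpha)p\,dt=\kappa\mathbb E\{D^2\}/(2\gamma)$, and hence

$$\mathbb E\{q(Z)Z\}=\int\Big[G_Z(t)-t\Big(1-\frac{S(t)}\alpha\Big)\Big]p(t)\,dt\ge\mathrm{CV@R}^\alpha(Z)-\frac{\kappa\mathbb E\{D^2\}}{2\gamma}.\tag{13}$$

The convex function $\theta\mapsto\mathbb E\{q(Z_{\theta_\nu})Z_\theta\}$ is minimized at $\theta_\nu$. It is bounded above by $\mathrm{CV@R}^\alpha(Z_\theta)$, because $0\le q\le1/\alpha$ and $\mathbb E\{q\}=1$. Together with (13), this proves the last claim. ∎

## 5 Existence of an Objective

Theorem 1 assigns a limit point to every strongly convex problem. We now ask whether a single criterion accounts for all of these points.

**Definition 1 (Objective).** A real functional $\rho$ of bounded random variables is an *objective* for $(\alpha,\nu)$ if, for every strongly convex problem as above, each zero of $V$ is the unique minimizer of $\theta\mapsto\rho(Z_\theta)$.

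We do not require $\rho$ to be convex, monotone, continuous or law invariant. Uniqueness of the minimizer serves to exclude constant functionals.

**Theorem 2 (Only Exponential Stepsizes Have an Objective).** *An objective exists if and only if $\nu$ is exponential. In that case, one objective is the convex risk measure*

$$\boxed{R(Z)\triangleq-b\log\Big(\frac1c\int_{\mathbb R}e^{-G_Z(t)/b}\,dt\Big),}\tag{14}$$

*and $V(\theta)=\nabla_\theta R(Z_\theta)$ whether or not the loss is convex.*

*For every other $\nu$, there is a cycle $Z_1,\dots,Z_J,Z_{J+1}=Z_1$ of random variables on a three-point space with the following property. For each $j$, some one-dimensional strongly convex quadratic problem makes both $Z_j$ and $Z_{j+1}\ne Z_j$ attainable, and its limit point has loss $Z_j$.*

*Proof of Theorem 2.* **Sufficiency.** For exponential $\nu$ we have $\mathsf N_-=\delta_0+\mathbf 1_-dt/\gamma$ and $\mathsf N_+=\delta_0+\mathbf 1_+dt/b$. So (4) reads

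$$p(t)+\frac1\gamma\int_t^\infty pS+\frac1b\int_{-\infty}^tp\bar S=\frac1c.$$

Differentiating gives $p'=(S/\gamma-\bar S/b)p=-G_Z'p/b$, that is,

$$p(t)\propto e^{-G_Z(t)/b}.\tag{15}$$

For bounded $Y$, dominated convergence now yields

$$\frac d{ds}R(Z+sY)\Big|_{s=0}=\frac1\alpha\int\mathbb E\{Y\mathbf 1\{Z>t\}\}\,p(t)\,dt=\mathbb E\{q(Z)Y\}.$$

Thus $R$ is monotone and translation equivariant, it is convex by (10), and $\nabla_\theta R(Z_\theta)=V(\theta)$. In particular,

$$R(Z')\ge R(Z)+\mathbb E\{q(Z)(Z'-Z)\}.\tag{16}$$

For $\mu$-strongly convex losses, (16) gives $R(Z_\theta)\ge R(Z_{\theta_\nu})+\frac\mu2\|\theta-\theta_\nu\|^2$. So $R$ is an objective.

**Necessity.** A cycle as in the statement would force $\rho(Z_1)<\dots<\rho(Z_J)<\rho(Z_1)$ for any objective $\rho$. We assume that no such cycle exists, and we prove that $\nu$ is exponential.

*Step 1: Circulations vanish.* On a three-point space, take any cycle $Z_1,\dots,Z_{J+1}=Z_1$, and put $a_j=\mathbb E\{q(Z_j)(Z_{j+1}-Z_j)\}$. Suppose that $\sum_ja_j>0$. Adding a constant $s_j$ to each $Z_j$ changes $a_j$ by $s_{j+1}-s_j$, so we may assume that every $a_j$ is positive. The strongly convex loss

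$$\ell_j(\theta,\cdot)=(1-\theta)Z_j+\theta Z_{j+1}+a_j\theta(\theta-1)\tag{17}$$

equals $Z_j$ at $\theta=0$ and $Z_{j+1}$ at $\theta=1$, and it has $V(0)=0$. This is a forbidden cycle. Hence $\sum_ja_j\le0$ for every cycle. Since $q$ is continuous, Riemann sums in both orientations show that $\oint\mathbb E\{q(Z)\,dZ\}=0$ around every closed polygon.

*Step 2: A symmetric bilinear form.* For bounded, compactly supported functions, define

$$\mathcal M\varphi\triangleq\mathbf 1_+(\varphi*\mathsf N_-)+\mathbf 1_-(\varphi*\mathsf N_+),\qquad\mathcal B(\varphi,\psi)\triangleq\int\psi\,\big(k*\mathcal M(k\varphi)\big).$$

The operator $\mathcal M$ preserves support in any interval $[-X,X]$, and it is bounded there in both $L^1$ and $L^\infty$.

Let $Z$ take the values $0,x,y\in[-X,X]$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. Put $\varphi_x=\mathbf 1_{(-\infty,x)}-\mathbf 1_-$. Then $S=\mathbf 1_-+\epsilon(\varphi_x+\varphi_y)$, and (5) gives $r=\epsilon\,\mathcal M(p(\varphi_x+\varphi_y))$. Since $p\le1/c$, we have $r=O(\epsilon)$, and then $p=k/c+O(\epsilon)$ by (6). Substituting into (7),

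$$\Pi_Z=\Pi_0-\frac\epsilon c\,k*\mathcal M\big(k(\varphi_x+\varphi_y)\big)+O(\epsilon^2),$$

uniformly in $x,y\in[-X,X]$.

On this family, $\mathbb E\{q\,dZ\}$ is proportional to $\Pi_Z(x)\,dx+\Pi_Z(y)\,dy$. The integral of the latter around the rectangle with corners $(0,0),(x,0),(x,y),(0,y)$ is

$$\frac\epsilon c\big[\mathcal B(\varphi_y,\varphi_x)-\mathcal B(\varphi_x,\varphi_y)\big]+O(\epsilon^2).$$

It vanishes by Step 1. So $\mathcal B$ is symmetric on step functions and, by $L^1$ continuity, on all bounded, compactly supported functions.

*Step 3: The support of $\nu$ is unbounded.* Otherwise, let $\bar u=\operatorname{ess\,sup}U$, $\varphi=\mathbf 1_{(0,\bar u)}$ and $\psi=\mathbf 1_{(\bar u,2\bar u)}$. Since $k\psi=0$, we have $\mathcal B(\psi,\varphi)=0$. But $\mathcal B(\varphi,\psi)\ge\int\psi\,(k*(k\varphi))>0$, a contradiction. This already rules out constant stepsizes.

Thus $k$ is bounded away from zero on compact sets. For bounded, compactly supported $v$, put

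$$\mathcal Lv\triangleq\frac{\mathbf 1_+(v-v*\eta_-)+\mathbf 1_-(v-v*\eta_+)}k.$$

This function is again bounded and compactly supported, and $\mathcal M(k\mathcal Lv)=v$ by telescoping. Symmetry of $\mathcal B$ becomes

$$\int(k*v_1)\,\mathcal Lv_2=\int(k*v_2)\,\mathcal Lv_1.\tag{18}$$

*Step 4: Hazard and renewal functions.* Write $F_U,F_D$ for the distribution functions of $U,D$, and $\bar F_U,\bar F_D$ for their tails. Define

$$H_D(y)=\int_{(0,y]}\frac{dF_D(s)}{\mathbb P(D\ge s)},\qquad N_D(y)=\sum_{j\ge1}\mathbb P(D_1+\dots+D_j\le y),$$

and define $H_U,N_U$ in the same way. With $v_1=\mathbf 1_{(-y,0)}$ and $v_2=\mathbf 1_{(0,x)}$, where $x,y>0$, identity (18) reads

$$\int_0^x\frac{\bar F_D(x-t)}{\bar F_U(t)}\Big(\int_t^{t+y}\bar F_U\Big)dt=\int_0^y\frac{\bar F_U(y-t)}{\bar F_D(t)}\Big(\int_t^{t+x}\bar F_D\Big)dt.\tag{19}$$

Fix $y$, put $E_U(y)=\int_0^y\bar F_U$, and let $x\downarrow0$. By right continuity, $\int_t^{t+y}\bar F_U=E_U(y)-tF_U(y)+o(t)$. So the left side of (19) is

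$$A(x)E_U(y)-\frac{x^2}2F_U(y)+o(x^2),\qquad A(x)\triangleq\int_0^x\frac{\bar F_D(x-t)}{\bar F_U(t)}\,dt.$$

On the right, use $\int_t^{t+x}\bar F_D=x\bar F_D(t)-\mathbb E\{(t+x-D)_+\mathbf 1\{D>t\}\}$ and integrate in $t$ first. For each value of $D$, the second term contributes at most $x^2/(2\bar F_D(y))$. By dominated convergence, the right side is

$$xE_U(y)-\frac{x^2}2\int_{(0,y]}\bar F_U(y-s)\,dH_D(s)+o(x^2).$$

Consequently $2(x-A(x))/x^2$ has a finite limit $\lambda_1$, which does not depend on $y$, and

$$H_D(y)-\mathbb E\{H_D((y-U)_+)\}=F_U(y)+\lambda_1E_U(y).\tag{20}$$

This renewal equation has a unique locally bounded solution. Since $E_U(y)=y-\mathbb E\{(y-U)_+\}$, that solution is $N_U(y)+\lambda_1y$. Identity (19) is unchanged when $(U,x)$ and $(D,y)$ are exchanged, so we obtain both

$$H_D(y)=N_U(y)+\lambda_1y\quad\text{and}\quad H_U(y)=N_D(y)+\lambda_2y.\tag{21}$$

Now $H_U(\kappa y)=H_D(y)$ and $N_U(\kappa y)=N_D(y)$. Therefore (21) gives

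$$H_D(\kappa^2y)-H_D(y)=(\lambda_1\kappa^2-\lambda_2\kappa)\,y.$$

If $\kappa\ne1$, telescoping toward $0$ and using $H_D(0+)=0$ shows that $H_D$ is linear. Hence $\nu$ is exponential whenever $\alpha\ne1/2$.

*Step 5: The level $\alpha=1/2$.* Here $k$ is even. Write $F=F_D$, let $w=1/k$ on $[0,\infty)$ and $w=0$ elsewhere, and put $\Omega(y)=\int_{-\infty}^yw$. Applied to functions supported in $(0,\infty)$, identity (18) says that the kernel

$$W(x,y)=k(x-y)w(x)-\mathbb E\{k(x-D-y)\,w(x-D)\}$$

is symmetric a.e. on $(0,\infty)^2$. Integrate $W(y+\epsilon,y)=W(y,y+\epsilon)$ over $y\in(0,Y)$. For a.e. $\epsilon>0$ and all $Y>0$, this gives

$$\begin{aligned}\mathbb E\{[k(D-\epsilon)-k(D+\epsilon)]\,\Omega(Y-D)\}&=k(\epsilon)[\Omega(Y+\epsilon)-\Omega(Y)-\Omega(\epsilon)]\\&\quad-\mathbb E\{k(D-\epsilon)[\Omega(Y+\epsilon-D)-\Omega(Y-D)-\Omega(\epsilon-D)]\}.\end{aligned}\tag{22}$$

For $\epsilon<1$ the right side is at most $C_Y\epsilon$. The bracket on the left equals $\nu((|D-\epsilon|,D+\epsilon])$.

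We first deduce that $\nu$ has a density. Let $\nu_\delta$ be the restriction of $\nu$ to $[\delta,Y-1]$, where $\Omega(Y-\cdot)\ge1$. For a.e. small $\epsilon<\delta$,

$$\|\nu_\delta*\epsilon^{-1}\mathbf 1_{(0,\epsilon)}\|_{L^2}^2\le\epsilon^{-1}(\nu_\delta\otimes\nu_\delta)(|s-s'|<\epsilon)\le C_Y.$$

Use weak compactness in $L^2$, and then let $\delta\downarrow0$. It follows that $\nu$ has a density $f$ with $Q(y)\triangleq\int_0^yf^2<\infty$ for all $y$. In particular, $F(y)^2\le yQ(y)=o(y)$ as $y\downarrow0$.

Both $H_D$ and $N_D$ equal $F+O(F^2)$ near zero, so $\lambda_1=0$ in (21). With the hazard rate $h=fw$, differentiating (20) gives $h-h*f=f$, that is,

$$hF=h*f\quad\text{a.e.}\tag{23}$$

Next, divide (22) by $\epsilon$ and let $\epsilon\to0$. We have $\epsilon^{-1}\int_{s-\epsilon}^{s+\epsilon}f\to2f(s)$ locally in $L^2$, and the correction from $D<\epsilon$ is $O(F(\epsilon)^2/\epsilon)=o(1)$. Thus $2f^2*\Omega=w-1-(kf)*w$ on $(0,\infty)$. Since $w(0)=1$ and $w'=fw^2$, differentiation gives

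$$f\,(w^2-k)=(kf)*(fw^2)+2f^2*w\quad\text{a.e.}\tag{24}$$

If $y_0=\inf\{F>0\}$ were positive, (23) would force $h=0$ a.e. on $(y_0,2y_0)$, which is impossible. So $F>0$ on $(0,\infty)$. The convolution in (23) is continuous, and we may therefore take $h$ and $f$ continuous on $(0,\infty)$.

For small $y$, both $w$ and $k$ equal $1+O(F(y))$ on $[0,y]$, and $w^2-k=3F(1+O(F))$. Hence (23) and (24) give

$$f*f=(1+O(F))\,fF,\qquad 3fF=(1+O(F))(f*f+2Q).$$

It follows that $fF=(1+O(F))Q$. Then

$$\Big(\log\frac QF\Big)'=\frac fF\Big(\frac{fF}Q-1\Big)=O(f),$$

which is integrable at zero. So $Q/F$ has a finite limit at zero, and therefore so do $f$ and $h$.

Thus $h$ is continuous on $[0,\infty)$. By (23), each value $h(y)$ with $y>0$ is an average of values of $h$ on $[0,y)$. Neither the maximum nor the minimum of $h$ on $[0,Y]$ can then be attained for the first time at a positive point. Hence $h$ is constant, and $\nu$ is exponential. ∎

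Step 1 is the revealed-preference form of cyclic monotonicity (Houthakker, 1950; Rockafellar, 1966). In that language, $q$ is monotone for every $\nu$, and cyclically monotone only for exponential $\nu$. Densities of the form (15) are classical for queues with impatient customers (Baccelli and Hébuterne, 1981), with the loss playing the role of patience.

It remains to consider the lattice case, which includes constant stepsizes at rational levels. The supports of $U$ and $D$ then generate a group $d\mathbb Z$. We define $q(Z)=\pi_Z((-\infty,Z))/\alpha$, and $V$ accordingly, using any stationary law $\pi_Z$ on the grid $t^0+d\mathbb Z$. One exists by (8).

**Proposition 2 (The Lattice Case).** *If Assumption 2 fails, there is no objective.*

*Proof of Proposition 2.* Translate so that the grid is $d\mathbb Z$. The proof of Lemma 1 applies on the grid, with densities taken relative to $d$ times counting measure. If $|Z|<d$, evaluating (4) at $0$ gives $\pi_Z(\{0\})=d/c$. Hence

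$$q(Z)=1+\frac d\gamma\big(\mathbf 1\{Z>0\}-\mathbb P(Z>0)\big).$$

Take three equally likely examples. Let $Z_1=(d/2,-v_2/2,-d/2)$ and $Z_2=Z_1+v$, where $v\in\mathbb R^3$ is small and $v_2>0$. With $\zeta=d/(3\gamma)$,

$$q(Z_1)=(1+2\zeta,\,1-\zeta,\,1-\zeta),\qquad q(Z_2)=(1+\zeta,\,1+\zeta,\,1-2\zeta).$$

The matrix formed by the first and third coordinates has determinant $-3\zeta^2\ne0$. We can therefore choose $v_1,v_3$, and then a sufficiently small $v_2>0$, such that $\mathbb E\{q(Z_1)v\}>0>\mathbb E\{q(Z_2)v\}$. The two problems (17) force both $\rho(Z_1)<\rho(Z_2)$ and $\rho(Z_2)<\rho(Z_1)$. ∎

The characterization in terms of zeros of $V$ thus holds for all $\alpha$ and $\nu$. We do not claim Theorem 1 in the lattice case, where monotonicity fails.

## 6 Linear Convergence with Exponential Stepsizes

Let $\nu$ be exponential. The risk measure (14) replaces the minimum in (1) by a soft minimum at temperature $b$. Since $R(0)=0$, inequality (16) gives $\mathbb E\{Z\}\le R(Z)\le\mathrm{CV@R}^\alpha(Z)$.

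We now drop convexity and assume that, for every $\theta\in\Delta$,

$$\frac12\big\|\mathbb E\{q(Z_\theta)\nabla\ell(\theta,\omega)\}\big\|^2\ge\mu\max_{\theta'\in\Delta}\mathbb E\{q(Z_\theta)(Z_\theta-Z_{\theta'})\}.\tag{25}$$

This is the set-restricted PŁ inequality of Kalogerias (2020) for the event $\{\ell(\theta,\omega)>t\}$, where the example is augmented by an independent $t\sim\pi_{Z_\theta}$. It holds for strongly convex losses. It also holds for their compositions with a map whose Jacobian is uniformly surjective, and these need not be convex.

**Theorem 3 (Noisy Linear Convergence).** *Let $\nu$ be exponential, let (25) hold, and let $2\mu\beta\le1$. With $R^\star=\min_{\theta\in\Delta}R(Z_\theta)$, for all $n$,*

$$\boxed{\mathbb E\{R(Z_{\theta^n})-R^\star\}\le(1-2\mu\beta)^n\big(R(Z_{\theta^0})-R^\star\big)+K\Big(1+\frac1\mu\Big)\beta,}$$

*where $K$ is bounded by a universal polynomial in $B,C,L,\gamma,1/\gamma,1/\alpha$ and $1/(1-\alpha)$.*

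*Proof of Theorem 3.* We use the Poisson equation method (Benveniste et al., 1990), solving the equation explicitly. The constant $K$ may change from line to line.

Fix $\theta\in\Delta$, let $S$ and $p$ correspond to $Z_\theta$, and put

$$g(t)=\frac1\alpha\mathbb E\{\mathbf 1\{Z_\theta>t\}\nabla\ell(\theta,\omega)\}-V(\theta).$$

Then $\|g\|\le2C/\alpha$ and $\int pg=0$. Define

$$e(t)=\frac c{\gamma b}\int_t^\infty\frac{p(s)}{p(t)}g(s)\,ds=-\frac c{\gamma b}\int_{-\infty}^t\frac{p(s)}{p(t)}g(s)\,ds,\tag{26}$$

$$u^-(t)=\frac1\gamma\int_0^t(Se+g),\qquad u^+=u^-+e,\qquad u=g+Su^++\bar Su^-.$$

We first bound these functions. Let $t_\theta\in[-B,B]$ minimize $G_{Z_\theta}$. For $s\ge t\ge t_\theta$, formula (15) gives $p(s)/p(t)\le e^{-(s-t-2B)_+/b}$. For $s\le t\le t_\theta$, it gives $p(s)/p(t)\le e^{-(t-s-2B)_+/\gamma}$. The corresponding integral in (26) then yields $\|e\|\le K$.

Now move $\theta$ to $\theta'\in\Delta$, with $\delta=\|\theta-\theta'\|\le\alpha b/C$. The logarithm of each ratio $p(s)/p(t)$ changes by at most $2C\delta/(\alpha b)$. Let $\chi(s)=\mathbb E|\mathbf 1\{Z_\theta>s\}-\mathbf 1\{Z_{\theta'}>s\}|$, so that $\int\chi\le C\delta$. The function $S$ changes by at most $\chi$, and $g$ by at most $K(\delta+\chi)$. Using the same integral in (26) for both parameters, we see that $e$ changes by at most $K\delta$, uniformly in $t$. Subdividing segments removes the restriction on $\delta$. Consequently,

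$$\|u_\theta(t)\|+\|u_\theta^\pm(t)\|\le K(1+|t|),\qquad\|u_\theta^\pm(t)-u_{\theta'}^\pm(t)\|\le K(1+|t|)\|\theta-\theta'\|.\tag{27}$$

Differentiating (26) gives $e'=(\bar S/b-S/\gamma)e-(1/\gamma+1/b)g$. It follows that $u=u^+-b(u^+)'=u^-+\gamma(u^-)'$. Integration by parts against the exponential densities then gives

$$\mathbb E\{u(t+U)\}=u^+(t),\qquad\mathbb E\{u(t-D)\}=u^-(t).\tag{28}$$

Let $\mathbb E_n$ denote expectation given the history at time $n$, and put $Y_n=\langle V(\theta^n),u_{\theta^n}(t^n)\rangle$. The iterate $\theta^{n+1}$ does not depend on $\gamma_{n+1}$. We may thus average over $\gamma_{n+1}$ using (28), replace $\theta^{n+1}$ by $\theta^n$ using (27) and Proposition 1, and then average over $\omega^{n+1}$. The result is

$$\big|\mathbb E_n\{Y_{n+1}\}-Y_n+\langle V(\theta^n),g_{\theta^n}(t^n)\rangle\big|\le K\beta(1+|t^n|).$$

Since $V=\nabla_\theta R(Z_\theta)$ is $L_V$-Lipschitz, we also have

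$$\mathbb E_n\{R(Z_{\theta^{n+1}})\}\le R(Z_{\theta^n})-\beta\|V(\theta^n)\|^2-\beta\langle V(\theta^n),g_{\theta^n}(t^n)\rangle+K\beta^2.$$

By (16) and (25), $\|V(\theta)\|^2\ge2\mu(R(Z_\theta)-R^\star)$. The right side of (8) equals $e^{-x/b}/\alpha$, and its lower-tail analogue equals $e^{-x/\gamma}/(1-\alpha)$. Hence $\mathbb E|t^n|\le K$ and $\mathbb E|Y_n|\le K$.

For $X_n=\mathbb E\{R(Z_{\theta^n})-R^\star-\beta Y_n\}$, the terms involving $g$ cancel, and we obtain

$$X_{n+1}\le(1-2\mu\beta)X_n+K(1+\mu)\beta^2.$$

Iterating and using $\mathbb E|Y_n|\le K$ completes the proof. ∎

Theorem 3 needs no drift condition on the thresholds and no smoothness of $G_{Z_\theta}(t)$. Its floor vanishes with $\beta$ at any fixed $\gamma$, because error is measured in the risk that the algorithm actually minimizes.

The result also controls CV@R itself. Let $s=\min\{s_0,1/L_V\}$. One gradient step of length $s$ shows that $\|V(\theta)\|^2\le2(R(Z_\theta)-R^\star)/s$. By (13) and (25),

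$$\mathrm{CV@R}^\alpha(Z_\theta)-\min_{\theta'\in\Delta}\mathrm{CV@R}^\alpha(Z_{\theta'})\le\kappa\gamma+\frac{R(Z_\theta)-R^\star}{\mu s}.$$

For fixed $\gamma$, the CV@R floor is therefore at most $\kappa\gamma+O(\beta)$.

## 7 A Simple Example

We return to a constant stepsize $\gamma$, with $\alpha<1/2$ irrational. Suppose that $Z$ takes values in an interval of length at most $\min\{2,\kappa\}\gamma$. Inside this interval, (4) reduces to $p(t)+(pS)(t+\gamma)=1/c$. Applying the same relation at $t+\gamma$ gives $p(t)=(1-S(t+\gamma))/c$. Integrating and using $\mathbb E\{q\}=1$, we find

$$q(Z)=1+\frac{Z-\mathbb E\{Z\}+\psi(Z)-\mathbb E\{\psi(Z)\}}\gamma,\qquad\psi(z)\triangleq\mathbb E\{(Z-z-\gamma)_+\}.$$

Wherever the range of $Z_\theta$ is at most $\gamma$, the $\psi$ terms vanish, and

$$V(\theta)=\nabla_\theta\Big[\mathbb E\{Z_\theta\}+\frac1{2\gamma}\operatorname{Var}(Z_\theta)\Big].$$

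The averaged algorithm is then exactly gradient descent on the mean-variance criterion of Markowitz (1952). Risk aversion is set by the stepsize, and the confidence level $\alpha$ plays no role.

This description breaks down as soon as the range exceeds $\gamma$. Take three equally likely losses $z_1<z_2<z_3$, with consecutive gaps below $\gamma$ and with $z_3-z_1$ slightly above $\gamma$. Then $\psi(z_1)=(z_3-z_1-\gamma)/3$ and $\psi(z_2)=\psi(z_3)=0$. The weights satisfy

$$\frac{\partial q_1}{\partial z_2}=-\frac1{3\gamma},\qquad\frac{\partial q_2}{\partial z_1}=-\frac2{9\gamma}.$$

A small rectangle in $(z_1,z_2)$ has nonzero circulation, and (17) turns it into a cycle of preferences.

## 8 Conclusion

With a nonvanishing threshold stepsize, the stepsize law is part of the definition of the problem that CV@R-SGD solves. Outside the lattice case, that problem is a monotone equation for strongly convex losses. It comes from an objective exactly when the law is exponential, and then noisy linear convergence holds under a set-restricted PŁ inequality. We have not obtained a rate for $\varepsilon(\beta)$ in (11) for general stepsize laws. Unbounded losses and risk measures with several thresholds also remain open.
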